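# Lock-free Stochastic Variational Inference under Uneven Over-writing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic variational inference (SVI) fits Bayesian models to large corpora by following noisy natural gradients. When it runs without locks, as in the DPSVI algorithm of Mohamad, Alamri and Bouchachia, some writes are lost, and different coordinates may lose different fractions of them. For Euclidean gradients this only slows convergence. We show that for natural gradients it can prevent convergence, and we determine how much unevenness Dirichlet-conjugate models tolerate. Let $\delta$ be the relative spread of the survival probabilities within a topic, and let $N$ be the effective document length. If $\delta\le c/\sqrt N$, then DPSVI converges from every starting point at rate $O(1/\sqrt T)$, with linear speed-up in threads and workers. The constant $c$ does not depend on the number of documents, topics or words. Conversely, we give a latent Dirichlet allocation (LDA) problem with a single stationary point on which DPSVI fails to converge once $\delta\ge100/\sqrt N$, however small the learning rates. For local stability on large corpora, the threshold is $(1+o(1))/\sqrt N$.

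## 1 Introduction

SVI (Hoffman et al., 2013) is an iterative method for the non-convex problem
$$\max_\lambda\ \mathcal L(\lambda),$$
where $\mathcal L$ is the evidence lower bound (ELBO) and $\lambda$ is the natural parameter of the approximate posterior. Each step samples a document and moves along an unbiased estimate of the natural gradient $g=F^{-1}\nabla\mathcal L$, where $F$ is the Fisher information.

Mohamad et al. (2022) introduced DPSGD, in which asynchronous workers each run lock-free threads. Their analysis describes lost writes by a random binary diagonal matrix whose mean $S$ can be any positive diagonal matrix. This generality is possible because $-S\nabla f$ is always a descent direction for $f$. They then obtain DPSVI by substituting the natural gradient for the gradient.

After this substitution the mean direction is $SF^{-1}\nabla\mathcal L$, which need not be an ascent direction. The Fisher matrix of a Dirichlet distribution becomes increasingly ill-conditioned as counts grow. On a large corpus, even a slight unevenness in $S$ therefore invalidates the usual argument. This raises the following question.

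*How unevenly can the coordinates be over-written before DPSVI stops converging, and does this tolerance vanish as the corpus grows?*

We show that the tolerance is set by the length of a document and not by the size of the corpus.

1. A spread of order $N^{-1/2}$ preserves global convergence and linear speed-up (Theorem 1 and Corollary 1).
2. For the stability of local maxima, the threshold is $N^{-1/2}$ with leading constant one (Theorem 2).
3. A spread of $100N^{-1/2}$ can keep mean-field LDA away from its only stationary point (Theorem 3).

Section 2 reviews earlier work. Section 3 describes the algorithm and states the general results. Section 4 treats LDA, and Section 5 concludes. The appendix contains the proofs.

## 2 Related work

We first discuss convergence theory and then implementations of SVI.

### 2.1 Theoretical aspects

Most analyses of shared-memory SGD assume atomic additions (Recht et al., 2011; Lian et al., 2015; Alistarh et al., 2018). Zhao et al. (2017) allowed over-writing with an arbitrary mean $S\succ0$, and Mohamad et al. (2022) combined their model with asynchronous workers. These results concern Euclidean gradients.

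For SVI and online EM, the objective serves as a Lyapunov function (Cappé and Moulines, 2009; Hoffman et al., 2013). Karimi et al. (2019) give non-convex rates for general stochastic approximation once such a function is supplied. Wu and Gardner (2024) and Guilmeau et al. (2026) obtain rates for natural-gradient inference through its equivalence with mirror descent. An uneven $S$ breaks this equivalence. The matrix condition that makes the objective a Lyapunov function allows only a spread that vanishes with the corpus size (Section 3.4). We know of no earlier guarantee with a corpus-independent spread, and no earlier example of failure caused by over-writing in SVI.

The instabilities of variational inference studied by Paquet (2015), Ghorbani et al. (2018) and Pati (2026) do not involve unequal coordinate rates. Stability of a linear system under all such rates is known as D-stability (Arrow and McManus, 1958). Antrobius and Zhang (2026) show that unequal rates can make differential temporal-difference learning diverge.

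Our proof uses several classical ideas. Comparing a trajectory with its time shifts through a convex potential underlies the multipliers of Zames and Falb (1968). Recovering first differences from second differences by doubling goes back to Marchaud (1927). Delays are handled by perturbed iterates (Mania et al., 2017), and the proof of non-convergence uses the ODE method (Borkar, 2008). The new ingredient is Lemma 2, which excludes cycles when the metric itself is nonlinear and ill-conditioned.

### 2.2 Implementation aspects

Distributed or asynchronous variational inference has been implemented by Broderick et al. (2013), Zhang et al. (2016) and Mohamad et al. (2018). DPSVI adds lock-free local updates to the last of these. The local step for a document can use a mean-field approximation (Blei et al., 2003) or retain the dependence between local variables (Mimno et al., 2012). Our results cover exact local steps, and mean-field LDA when the document-topic prior exceeds $1/2$.

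## 3 The DPSVI algorithm and its properties

**Table 1. List of symbols.**

| Symbol | Description |
|---|---|
| $n,\ N$ | Number of documents; effective document length |
| $\zeta,\ \kappa$ | Prior parameter; $\kappa=1+1/\min_j\zeta_j$ |
| $v,\ u,\ \hat u$ | Global parameter; a worker's copy; the value read by a thread |
| $T,\ M$ | Master iterations; update vectors per iteration |
| $\tilde B=pB$ | Steps per update vector ($p$ threads, $B$ steps each) |
| $J=TM\tilde B$ | Total number of steps |
| $\eta,\ \rho,\ \gamma=\rho\eta$ | Local, global and combined learning rates |
| $D,\ D'$ | Bounds on thread and worker delays |
| $S=\operatorname{diag}(s_j)$ | Probabilities that writes survive |

### 3.1 Overview of the algorithm

The global variables are $K$ probability vectors, called topics, each with at least two entries. They have independent Dirichlet priors with joint parameter $\zeta\in(0,\infty)^d$. Their variational distributions are Dirichlet with joint parameter $\lambda$. Writing $j\in k$ when coordinate $j$ belongs to topic $k$, set
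$$A=\sum_kA_k,\qquad A_k(\lambda)=\sum_{j\in k}\log\Gamma(\lambda_j)-\log\Gamma\Big(\sum_{j\in k}\lambda_j\Big).$$
Then $w=\nabla A(\lambda)$ is the vector of expected log-probabilities and $F=\nabla^2A(\lambda)\succ0$.

Once its local variational parameters are optimised, document $i$ contributes a convex function $\ell_i(w)$ to the ELBO. The gradient of $\ell_i$ is the document's vector of expected counts. Thus
$$\mathcal L(\lambda)=\sum_{i=1}^n\ell_i(w)+(\zeta-\lambda)^\top w+A(\lambda)-A(\zeta).$$
Define
$$g_i(\lambda)=\zeta+n\nabla\ell_i(w)-\lambda,\qquad \Lambda(\lambda)=\zeta+\sum_i\nabla\ell_i(w),\qquad g=\Lambda-\lambda .$$
Then $g$ is the average of the $g_i$, and $\nabla\mathcal L=Fg$.

A DPSVI worker copies the master's parameter into shared memory. Its threads apply $\tilde B$ steps $\eta g_i$ without locks, and it returns the net change. The master adds $M$ such changes, scaled by $\rho$, to its parameter.

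### 3.2 Synthetic process

We use the synthetic sequences of Mohamad et al. (2022), indexed by the master iteration at which an update is applied. For $0\le t<T$, $1\le m\le M$ and $0\le b<\tilde B$, put $G_{t,m,b}=g_{i_{t,m,b}}(\hat u_{t,m,b})$ and
$$
\begin{aligned}
u_{t,m,0}&=v_{t-\tau_{t,m}},\qquad u_{t,m,b+1}=u_{t,m,b}+\eta S_{t,m,b}G_{t,m,b},\\
\hat u_{t,m,b}&=u_{t,m,a(b)}+\eta\sum_{j=a(b)}^{b-1}P^{t,m}_{b,j}G_{t,m,j},\\
v_{t+1}&=v_t+\rho\sum_m\big(u_{t,m,\tilde B}-u_{t,m,0}\big).
\end{aligned}\tag{1}
$$
The diagonal matrices $S_{t,m,b}$ record which writes survive, and the $P^{t,m}_{b,j}$ record which recent writes a thread sees. Their entries are binary in DPSVI. We allow any entries in $[0,1]$.

We number the triples $(t,m,b)$ lexicographically by $r=0,\dots,J-1$, and write
$$Q=M\tilde B(D'+1),\qquad \varepsilon=\eta\tilde B+\gamma Q .$$

### 3.3 Convergence analysis

**Assumption 1.** Each $\ell_i$ is convex and $C^2$ on $\mathbb R^d$. For some $N\ge1$,
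$$0\le\partial_j\ell_i\le N,\qquad \nabla^2\ell_i\preceq N\operatorname{diag}(\nabla\ell_i).$$

With an exact local step, $\ell_i(w)=\log\sum_z h_i(z)e^{w^\top c_i(z)}$ for weights $h_i\ge0$ and count vectors $c_i(z)\ge0$. If the counts total at most $N$, Cauchy–Schwarz gives $\operatorname{Cov}(c_i)\preceq\mathbb E\,c_ic_i^\top\preceq N\operatorname{diag}(\mathbb E\,c_i)$. The assumption therefore holds for mixtures of multinomials, discrete hidden Markov models and LDA with an exact local step. Section 4 verifies it for mean-field LDA.

The remaining assumptions express the sampling, over-writing and delay conditions of Mohamad et al. (2022) through a filtration.

**Assumption 2.** There is a filtration $(\mathcal F_r)$ such that $\hat u_r$ is $\mathcal F_r$-measurable and $(i_r,S_r)$ is $\mathcal F_{r+1}$-measurable. Given $\mathcal F_r$, the index $i_r$ is uniform and independent of $S_r$.

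**Assumption 3.** $\mathbb E[S_r\mid\mathcal F_r]=S=\operatorname{diag}(s_j)\succ0$.

**Assumption 4.** $0\le b-a(b)\le\min(b,D)$ and $0\le\tau_{t,m}\le\min(t,D')$.

We measure unevenness by
$$\delta=\max_k\ \max_{j,j'\in k}\frac{s_j-s_{j'}}{s_j+s_{j'}},\qquad \alpha=\frac{\min_js_j}{\max_js_j}.$$
Only coordinates of the same topic are compared in $\delta$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that*
$$\delta\le\frac1{100}\sqrt{\frac{\alpha}{\kappa N}}.\tag{2}$$
*For every $v_0\in(0,\infty)^d$ there are $\varepsilon_0\in(0,1]$ and $C$, depending only on the model, the corpus, $S$ and $v_0$, with the following property. If $\varepsilon\le\varepsilon_0$, then all reads and global iterates are positive, and*
$$\frac1T\sum_{t<T}\mathbb E\|g(v_t)\|^2\le C\Big(\frac1{\gamma J}+\gamma+\eta^2(\tilde B+D^2)\Big).$$
*The same bound holds with $\nabla\mathcal L$ in place of $g$.*

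**Corollary 1.** *In Theorem 1, take $\rho=1$ and $\eta=J^{-1/2}$. If*
$$T\ge\max\Big\{\frac{4M\tilde B(D'+1)^2}{\varepsilon_0^2},\ \frac{D^4}{M\tilde B}\Big\},$$
*then*
$$\frac1T\sum_{t<T}\mathbb E\|g(v_t)\|^2\le\frac{4C}{\sqrt{TMpB}}.$$

The constant $1/100$ in (2) is not optimised. Near a maximum, the sharp constant can be identified. Consider the mean flow
$$\dot\lambda=Sg(\lambda),\tag{3}$$
and let $\bar\delta=(1-\alpha)/(1+\alpha)$ be the spread over all coordinates.

**Theorem 2.**

*(a) Let Assumption 1 hold with $N\ge4$, and let $\lambda^*$ be a stationary point with $\nabla^2\mathcal L(\lambda^*)\prec0$. If*
$$\bar\delta^2N\big(1+1/\min\nolimits_j\lambda^*_j\big)<1,$$
*then $\lambda^*$ is exponentially stable for (3).*

*(b) Let $N\ge9$ be a perfect square, and let $N^{-1/2}+2/N<\bar\delta<1$. For every symmetric prior, there are mixture models with one learned topic and documents of length $N$ that have a stationary point $\lambda^*$ with $\nabla^2\mathcal L(\lambda^*)\prec0$ which is a source of (3), for an $S$ of spread $\bar\delta$. The entries of $\lambda^*$ can be made arbitrarily large.*

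For example, with $N=400$ and large counts, the worst-case local threshold lies between $5\%$ and $5.5\%$.

### 3.4 Discussion

Corollary 1 gives DPSVI the rate that Mohamad et al. (2022) state for Euclidean gradients. It also permits the same orders of delay: $D'=O(T^{1/2})$ and $D=O(T^{1/4})$.

The standard argument gives a much smaller tolerance. Along (3), the ELBO changes at rate $g^\top FSg$, and this form is non-negative exactly when $FS+SF\succeq0$. For a two-word topic at $\lambda=(m,m)$, the condition reads
$$\delta^2\le1-\Big(\frac{\psi'(2m)}{\psi'(m)-\psi'(2m)}\Big)^2\sim\frac1m,$$
where $\psi$ is the digamma function. Since $m$ can be of order $nN$, this allows only $\delta=O((nN)^{-1/2})$. Condition (2) removes the dependence on $n$.

Theorem 1 also suggests a remedy. Suppose that estimates $\hat s_j$ of the survival probabilities have relative error at most $\epsilon$. Multiplying coordinate $j$ of every step by $\min_l\hat s_l/\hat s_j$ reduces the spread to at most $\epsilon$. Calibration to accuracy of order $(\kappa N)^{-1/2}$ therefore suffices for every corpus size.

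Taking $S_r=S$ shows that the results apply equally to serial SVI with fixed coordinate-wise learning rates.

## 4 Case study: latent Dirichlet allocation

We now consider LDA with the usual mean-field local step and a symmetric document-topic prior $a_0$.

### 4.1 Convergence below the threshold

**Proposition 1.** *If $a_0>1/2$ and documents have at most $L$ words, then Assumption 1 holds with $N=\max\{L,\ 1+L/(a_0-\frac12)\}$.*

Theorem 1 thus applies for any number of topics and any vocabulary. For $a_0=1$ we have $N=2L+1$.

### 4.2 Non-convergence above the threshold

Take two topics, two words and $a_0=1$. Let $L$ be an even perfect square. The corpus consists of $n\ge1$ documents, each with word counts
$$x=\big(L/2+\sqrt L,\ L/2-\sqrt L\big).$$
Every entry of the topic prior equals $\zeta=16nL$. In both topics, writes to the first word survive with probability $s_1$, and writes to the second with probability $s_2<s_1$.

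**Theorem 3.** *Let $L$ exceed an absolute constant, and put $N=2L+1$. The ELBO of this problem has exactly one stationary point, its global maximum.*

*Suppose that Assumptions 2–4 hold and that $\delta\ge100/\sqrt N$. Then the flow (3) has a non-constant periodic orbit. Moreover, for every positive $v_0$ whose two topic parameters differ, there are $c,C>0$, depending only on the problem, $S$ and $v_0$, such that whenever $\varepsilon\le c$,*
$$\mathbb P\Big(\min_{t\le T}\|g(v_t)\|\ge c\Big)\ge1-CJe^{-c/\gamma}.$$

With the learning rates of Corollary 1 and fixed $M,\tilde B,D'$, this probability tends to one as $T\to\infty$. No delay is needed for the failure. On the same problem, Theorem 1 gives convergence whenever $\delta\le1/(200\sqrt N)$.

The large prior can be replaced by data. Take the uniform prior and add, for each coordinate $j$, $16nL-1$ one-word documents of known topic, for which $\ell_i(w)=w_j$. The map $\Lambda$, and hence the proof, is unchanged.

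## 5 Conclusion

Uneven over-writing can make natural-gradient inference cycle. For the Dirichlet-conjugate models considered here, the worst-case tolerance is of order $N^{-1/2}$ and does not shrink with the corpus. Within it, DPSVI retains linear speed-up.

Four matters remain open: (1) the sharp constant in (2), and whether the factors $\alpha$ and $\kappa$ are needed; (2) the best dependence of the rate constant $C$ on the corpus; (3) mean-field LDA with $a_0\le1/2$, a common choice for which the local optimiser can be discontinuous; (4) the spread that occurs on real hardware, which we have not measured.

## Appendix: Proofs

Throughout, $C$ denotes a constant, possibly changing between occurrences, that depends only on the model, the corpus, $S$ and $v_0$.

Comparing $\psi'(x)=\sum_{l\ge0}(x+l)^{-2}$ with integrals gives
$$\frac1x<\psi'(x)<\frac1x+\frac1{x^2}\quad(x>0),\qquad \psi'(x)<\frac1{x-1/2}\quad(x>\tfrac12).\tag{4}$$
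Also $F\preceq\operatorname{diag}(\psi'(\lambda_j))$.

Write $\mathsf D_f(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y)$ and $\Phi(w)=\zeta^\top w+\sum_i\ell_i(w)$. Then $\Lambda=\nabla\Phi(w)$. Both $\Lambda(\lambda)$ and $g_i(\lambda)+\lambda$ lie in the box
$$\mathcal B_0=\prod_j[\zeta_j,\zeta_j+nN].$$
Square roots of vectors are taken entrywise.

**Lemma 1.** *Under Assumption 1, $\mathsf D_\Phi(w',w)\ge N^{-1}\big\|\sqrt{\nabla\Phi(w')}-\sqrt{\nabla\Phi(w)}\big\|^2$.*

*Proof.* We have $\nabla^2\Phi\preceq N\operatorname{diag}(\nabla\Phi)$. Adding $\epsilon\sum_je^{w_j}$ preserves this inequality. By letting $\epsilon\to0$ at the end, we may therefore assume that $\nabla^2\Phi\succ0$.

The gradient of a finite, differentiable, strictly convex function is a bijection onto the interior of the domain of its conjugate (Rockafellar, 1970, Theorem 26.5). On this convex set, $\nabla^2\Phi^*(y)\succeq N^{-1}\operatorname{diag}(1/y_j)$. Put $y=\nabla\Phi(w)$ and $y'=\nabla\Phi(w')$. Integrating along the segment between them gives
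$$\mathsf D_\Phi(w',w)=\mathsf D_{\Phi^*}(y,y')\ge\frac1N\sum_j\Big(y_j\log\frac{y_j}{y'_j}-y_j+y'_j\Big).$$
Finally, $y_j\log(y_j/y'_j)\ge2y_j-2\sqrt{y_jy'_j}$. ∎

In the next lemma $t$ is continuous time. For functions of a common period, $\langle\cdot\rangle$ denotes the mean over a period and $\|f\|_\circ=\langle\|f\|^2\rangle^{1/2}$. The periodic solution of $\dot\lambda=S(q-\lambda)$ is
$$\mathcal Kq(t)=\int_0^\infty Se^{-Su}q(t-u)\,du.$$
The operator $\mathcal K$ averages each coordinate. It therefore preserves $\mathcal B_0$ and does not increase $\|\cdot\|_\circ$.

**Lemma 2.** *Let Assumption 1 and (2) hold. Let $q$ be measurable and periodic with values in $\mathcal B_0$, and put $\lambda=\mathcal Kq$ and $e=q-\Lambda(\lambda)$. Then*
$$\|g(\lambda)\|_\circ\le C\|e\|_\circ,$$
*with $C$ independent of $q$ and of its period.*

*Proof.* Rescale time so that $\max_js_j=1$ and $\min_js_j=\alpha$. Let $\theta_k\in[1,1/\alpha]$ be the midpoint of the range of $1/s_j$ over $j\in k$. Then
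$$S^{-1}=\Theta(I+E),$$
where $\Theta$ equals $\theta_kI$ on topic $k$, and $E$ is diagonal with $|E_{jj}|\le\delta$. Set $\mu=\kappa\delta^2/\alpha$, so that $N\mu\le10^{-4}$.

We write $w(t)$, $\Lambda(t)$ and $g(t)$ for the values along $\lambda(t)$. Put
$$\Delta_hw(t)=w(t+h)-w(t),\qquad d_h(t)=\lambda(t)-\lambda(t-h),\qquad \mathcal E=\|e\|_\circ(\|g\|_\circ+\|e\|_\circ),$$
and define
$$H(h)=\big\langle\|\sqrt{\Lambda(t+h)}-\sqrt{\Lambda(t)}\|^2\big\rangle,\qquad Y(h)=\Big\langle\sum_j\frac{d_{h,j}(t)^2}{\lambda_j(t)}\Big\rangle .$$
For a function $f$ of the shift $h$, let
$$[f]=\sup_{0<h\le1/2}h^{-3/2}f(h),\qquad\text{and put}\quad\mathcal H=[hH(h)].$$
The curves $\lambda,w,\Lambda$ are Lipschitz. Each function to which we apply $[\cdot]$ is $O(h^2)$, so these suprema are finite.

Since $\dot\lambda_j\ge-\lambda_j$, we have for $h\le1/2$
$$\lambda_j(t-h)\le2\lambda_j(t),\qquad\text{and hence}\qquad|d_{h,j}(t)|\le\lambda_j(t).\tag{5}$$

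*Step 1: an identity for time shifts.* Let a subscript $k$ denote restriction to topic $k$. Means are invariant under shifts, so
$$W(h):=\big\langle\mathsf D_\Phi(w(t+h),w(t))\big\rangle=-\langle\Lambda^\top\Delta_hw\rangle,$$
$$U_k(h):=\big\langle\mathsf D_{A_k}(\lambda(t),\lambda(t+h))\big\rangle=-\langle\lambda_k^\top\Delta_hw_k\rangle .$$
Both are non-negative, and $W\ge H/N$ by Lemma 1.

Integration by parts, together with $\langle\dot\lambda_k^\top w_k\rangle=\langle\frac{d}{dt}A_k\rangle=0$, gives $U_k'(h)=\langle\dot\lambda_k^\top\Delta_hw_k\rangle$. Substitute
$$\Lambda=\lambda+\Theta\dot\lambda+\Theta E\dot\lambda-e$$
into $W$ and integrate in $h$. With
$$U=\sum_k\theta_kU_k,\qquad Z(h)=-\int_0^h\langle(\Theta E\dot\lambda)^\top\Delta_uw\rangle\,du,$$
the result is
$$X(h):=U(h)+\int_0^hW=\int_0^h\sum_kU_k+Z(h)+\int_0^h\langle e^\top\Delta_uw\rangle\,du .$$

Since $\dot\lambda=S(g+e)$, the last term is at most $Ch^2\mathcal E$. Also $\sum_kU_k\le U\le X$, and $\int_0^hU\le\frac15h^{3/2}[U]$ for $h\le1/2$. Therefore
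$$[X]\le\tfrac15[X]+[Z]+C\mathcal E.\tag{6}$$

*Step 2: the effect of unevenness.* Shifting time inside the mean gives
$$Z(2h)-2Z(h)=-\int_0^h\big\langle(\Theta E\dot\lambda(t))^\top\Delta_hw(t+u)\big\rangle\,du=-\langle(\Theta Ed_h)^\top\Delta_hw\rangle .$$
Put $y=-5Ed_h(t)$. By (5) and $\delta\le1/100$, we have $|y_j|\le\lambda_j(t)/20$. Expanding $\mathsf D_{A_k}(\lambda(t)+y,\lambda(t+h))\ge0$ gives
$$y_k^\top\Delta_hw_k\le\mathsf D_{A_k}(\lambda(t),\lambda(t+h))+\mathsf D_{A_k}(\lambda(t)+y,\lambda(t)).$$
By (4), $F\preceq2\kappa\operatorname{diag}(1/\lambda_j(t))$ on the segment from $\lambda(t)$ to $\lambda(t)+y$. The last divergence is thus at most $\kappa\sum_{j\in k}y_j^2/\lambda_j(t)$.

Multiplying by $\theta_k/5$, summing over $k$ and averaging, we obtain
$$Z(2h)\le2Z(h)+\tfrac15U(h)+5\mu Y(h).$$
Take the supremum over $h\le1/4$ after dividing by $h^{3/2}$. As $2^{3/2}-2>4/5$, this yields
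$$[Z]\le\tfrac14[X]+\tfrac{25}4\mu[Y].$$
With (6), we get $[X]\le12\mu[Y]+C\mathcal E$.

The function $\sqrt H$ is subadditive, so $H(h)\le2H(u)+2H(h-u)$ for $0\le u\le h$. Integrating in $u$ gives $hH(h)\le4\int_0^hH\le4NX(h)$. Hence
$$\mathcal H\le48N\mu[Y]+C\mathcal E.\tag{7}$$

*Step 3: a reverse inequality.* Let $\tilde\lambda=\mathcal K\Lambda$, and define $\tilde d_h$ and $\tilde Y$ from it as above. It also satisfies (5).

Fix $h\le1/2$ and a coordinate with rate $s\le1$, and omit the coordinate index. For $0<a\le\infty$, let
$$I_a(t)=\int_0^ase^{-su}\big(\Lambda(t-u)-\Lambda(t-u-h)\big)\,du,$$
so that $I_\infty=\tilde d_h$. Cauchy–Schwarz gives
$$I_a(t)^2\le2\big(\tilde\lambda(t)+\tilde\lambda(t-h)\big)\int_0^ase^{-su}\Big(\sqrt{\Lambda(t-u)}-\sqrt{\Lambda(t-u-h)}\Big)^2du .$$
Using (5), then summing over coordinates and averaging, we find
$$\Big\langle\sum_jI_{a,j}^2/\tilde\lambda_j\Big\rangle\le6\min(1,a)\,H(h).\tag{8}$$
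In particular, $\tilde Y(h)\le24\,hH(h)$ for $1/4\le h\le1/2$.

For $h\le1/4$ we use the two identities
$$\tilde d_h(t)=I_h(t)+e^{-sh}\tilde d_h(t-h),\qquad\tilde d_h(t-h)=\tilde d_{2h}(t)-\tilde d_h(t).$$
They give $(1+e^{-sh})\tilde d_h=e^{-sh}\tilde d_{2h}+I_h$, and so $|\tilde d_h|\le\frac12|\tilde d_{2h}|+\frac23|I_h|$. By Minkowski's inequality and (8),
$$\tilde Y(h)^{1/2}\le\tfrac12\tilde Y(2h)^{1/2}+\tfrac23\big(6hH(h)\big)^{1/2}.$$
Combining the two ranges of $h$,
$$[\tilde Y]^{1/2}\le\max\Big\{(24\mathcal H)^{1/2},\ 2^{-1/4}[\tilde Y]^{1/2}+\tfrac23(6\mathcal H)^{1/2}\Big\}.$$
Since $\frac83(1-2^{-1/4})^{-2}<106$, we conclude that $[\tilde Y]\le106\mathcal H$.

Now $\lambda-\tilde\lambda=\mathcal Ke$, whose derivative $S(e-\mathcal Ke)$ has norm at most $2\|e\|_\circ$. Hence $\|d_h-\tilde d_h\|_\circ\le2h\|e\|_\circ$. Moreover, $|\tilde d_{h,j}|\le Ch$ and $|\lambda_j^{-1/2}-\tilde\lambda_j^{-1/2}|\le C|(\mathcal Ke)_j|$. It follows that $Y(h)^{1/2}\le\tilde Y(h)^{1/2}+Ch\|e\|_\circ$, and therefore
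$$[Y]\le\tfrac32[\tilde Y]+C\|e\|_\circ^2\le160\mathcal H+C\mathcal E.\tag{9}$$

*Step 4: conclusion.* Inequalities (7) and (9) give $\mathcal H\le7680N\mu\mathcal H+C\mathcal E$. Since $N\mu\le10^{-4}$, it follows that $\mathcal H\le C\mathcal E$.

For every $u\ge0$, subadditivity gives
$$\|\Lambda-\Lambda(\cdot-u)\|_\circ\le C\sqrt{H(u)}\le C(1+2u)\sqrt{\mathcal H}.$$
Integrating against the kernel of $\mathcal K$ yields $\|\Lambda-\tilde\lambda\|_\circ\le C\sqrt{\mathcal H}$. Finally, $g=(\Lambda-\tilde\lambda)-\mathcal Ke$, so
$$\|g\|_\circ^2\le C\|e\|_\circ(\|g\|_\circ+\|e\|_\circ).$$
This implies the lemma. ∎

We return to the algorithm. Define $\bar v_0=v_0$ and $\bar v_{r+1}=\bar v_r+\gamma S_rG_r$, so that $\bar v_{tM\tilde B}=v_t$. For $r=(t,m,b)$, equation (1) gives
$$\bar v_r-\hat u_r=\gamma\sum_{r'=(t-\tau_{t,m})M\tilde B}^{r-1}S_{r'}G_{r'}-\eta\sum_{j<a(b)}S_{t,m,j}G_{t,m,j}-\eta\sum_{j=a(b)}^{b-1}P^{t,m}_{b,j}G_{t,m,j}.\tag{10}$$
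The first sum has at most $Q$ terms. The other two have at most $\tilde B$ terms in total.

Choose a cube $\mathcal B_1=[b_-,b_+]^d$, with $b_->0$, that contains $\mathcal B_0$ and $v_0$. Let $\mathcal B$ be its closed sup-norm neighbourhood of radius $b_-/2$. The maps $g$ and $\Lambda$ are Lipschitz on $\mathcal B$. Put $V=\max_i\sup_{\mathcal B}\|g_i\|_\infty$.

**Lemma 3.** *Under Assumptions 1 and 4, if $6V\varepsilon\le b_-$, then $\bar v_r,\hat u_r\in\mathcal B$ and $\|\bar v_r-\hat u_r\|_\infty\le V\varepsilon$ for all $r$.*

*Proof.* We prove by induction the stated bound together with $\operatorname{dist}_\infty(\bar v_r,\mathcal B_1)\le2V\varepsilon$. These two bounds place both points in $\mathcal B$.

The stated bound follows from (10) when all earlier reads lie in $\mathcal B$. If $\bar v_{r,j}<b_--V\varepsilon$, then $\hat u_{r,j}<\zeta_j$. In that case $G_{r,j}>0$ and coordinate $j$ does not decrease. Otherwise it decreases by at most $\gamma V\le V\varepsilon$. In both cases $\bar v_{r+1,j}\ge b_--2V\varepsilon$. The upper bound is proved in the same way. ∎

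**Proof of Theorem 1.** Take $\varepsilon_0\le1$ small enough for Lemma 3. By Assumptions 2 and 3,
$$\xi_r=S_rG_r-Sg(\hat u_r)$$
is a bounded martingale difference sequence. Put
$$\mathcal R=\frac1J\sum_r\mathbb E\|g(\hat u_r)\|^2,\qquad\Xi=\frac1J\sum_r\mathbb E\|\bar v_r-\hat u_r\|^2 .$$

Consider a sum of $S_{r'}G_{r'}$ over any, possibly random, interval inside $[r-l,r)$. Doob's inequality and Cauchy–Schwarz bound its second moment by
$$Cl+2l\sum_{r-l\le r'<r}\mathbb E\|g(\hat u_{r'})\|^2.$$
Apply this to the first two sums in (10), with $l=Q$ and $l=\tilde B$. The third sum has at most $D$ bounded terms. Since $\gamma^2Q\le\gamma$, we get
$$\Xi\le C\big(\gamma+\eta^2(\tilde B+D^2)+\varepsilon^2\mathcal R\big).\tag{11}$$
The same bound holds for the average of $\mathbb E\|\bar v_r-v_t\|^2$ over $r=(t,m,b)$.

For each realisation, let $q$ equal $\Lambda(\hat u_r)$ on $[r\gamma,(r+1)\gamma)$, and extend it with period $\gamma J$. Put $\lambda=\mathcal Kq$ and $\lambda_r=\lambda(r\gamma)$. Then
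$$\lambda_{r+1}=\lambda_r+\gamma S\big(\Lambda(\hat u_r)-\lambda_r\big)+O(\gamma^2).$$
The difference $z_r=\bar v_r-\lambda_r$ has $\|z_0\|\le C$ and satisfies
$$z_{r+1}=(I-\gamma S)z_r+\gamma S(\bar v_r-\hat u_r)+\gamma\xi_r+O(\gamma^2).$$

Unroll this recursion and bound its four contributions separately, in mean square averaged over $r$. The initial value contributes at most $C/(\gamma J)$. The second term is convolved with a kernel of mass at most one in each coordinate, and contributes at most $\Xi$. The martingale contributes at most $C\gamma$, and the remainder at most $C\gamma^2$. Thus
$$\frac1J\sum_r\mathbb E\|\hat u_r-\lambda_r\|^2\le C\Big(\frac1{\gamma J}+\gamma+\Xi\Big).$$

On the $r$-th time interval, both $\|q-\Lambda(\lambda)\|$ and $\|g(\hat u_r)-g(\lambda)\|$ are at most $C(\|\hat u_r-\lambda_r\|+\gamma)$. Applying Lemma 2 to each realisation therefore gives
$$\mathcal R\le C\Big(\frac1{\gamma J}+\gamma+\Xi\Big).$$
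Insert (11), and decrease $\varepsilon_0$ so that the term $C\varepsilon^2\mathcal R$ is absorbed on the left. This gives the claimed bound for $\mathcal R$.

The bound passes to $g(v_t)$ by Lipschitz continuity, (11) and the sentence following (11). It passes to $\nabla\mathcal L=Fg$ because $F$ is bounded on $\mathcal B$. ∎

**Proof of Corollary 1.** The first lower bound on $T$ gives $\varepsilon\le2Q/\sqrt J\le\varepsilon_0$, and hence $\eta^2\tilde B\le\eta$. The second gives $\eta^2D^2\le\eta$. Each of the four terms in Theorem 1 is thus at most $J^{-1/2}$. ∎

**Proof of Theorem 2.** At a stationary point $\lambda^*$, put $\Sigma=\nabla^2\Phi(w)$. The Jacobian of (3) is $S(\Sigma F-I)$, and $\nabla^2\mathcal L=F\Sigma F-F$. The Hessian is negative definite exactly when the eigenvalues of $\Sigma F$ lie in $[0,1)$.

(a) Rescale time so that $S^{-1}=I+E$ with $|E_{jj}|\le\bar\delta<1/2$. For $E=0$, all eigenvalues of the Jacobian are negative. The Jacobian is invertible for every such $E$. By continuity along the segment from $0$ to $E$, it suffices to exclude eigenvalues $\mathrm i\omega$ with real $\omega\ne0$.

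Suppose that $z$ is a corresponding eigenvector, normalised by $\sum_j|z_j|^2/\lambda_j^*=1$. Then
$$y:=\Sigma Fz=\big(I+\mathrm i\omega(I+E)\big)z .$$
Stationarity and Assumption 1 give $0\preceq\Sigma\preceq N\operatorname{diag}(\lambda^*)$, which implies $\Sigma\operatorname{diag}(1/\lambda^*)\Sigma\preceq N\Sigma$. Writing $\dagger$ for the conjugate transpose, we obtain
$$1+\omega^2/4\le\sum_j|y_j|^2/\lambda^*_j\le N\,z^\dagger F\Sigma Fz=N\,z^\dagger Fy.\tag{12}$$

Let $\sigma_1=z^\dagger Fz$. The number $z^\dagger Fy=\sigma_1+\mathrm i\omega(\sigma_1+z^\dagger FEz)$ is real. Hence $z^\dagger FEz=-\sigma_1+\mathrm i\sigma_2$ for some real $\sigma_2$, and $z^\dagger Fy=\sigma_1-\omega\sigma_2$.

Put $\mu_*=\bar\delta^2(1+1/\min_j\lambda^*_j)$. Cauchy–Schwarz for the form $F$, together with (4), gives $\sigma_1^2+\sigma_2^2\le\mu_*\sigma_1$. On this disc,
$$\sigma_1-\omega\sigma_2\le\frac{\mu_*}2\Big(1+\sqrt{1+\omega^2}\Big)\le\mu_*(1+\omega^2/4).$$
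With (12) this gives $N\mu_*\ge1$, contrary to the hypothesis.

(b) Use two words. A document comes from the learned topic with probability $\pi$, and otherwise from a known distribution $(\beta_1,\beta_2)$. A document with counts $x$ then has
$$\ell(w)=\log\big(\pi e^{w^\top x}+(1-\pi)\beta_1^{x_1}\beta_2^{x_2}\big).$$
Its gradient is $qx$ and its Hessian is $q(1-q)xx^\top$, where
$$\operatorname{logit}q=\operatorname{logit}\pi+(w-\log\beta)^\top x.$$

For a large integer $l$, take $l^2$ documents with counts $x=\frac12(N+\sqrt N,\,N-\sqrt N)$ and $l$ documents with counts $x'=(0,N)$. Put
$$\lambda^*=(m,m),\qquad m=\zeta+(l-1)N(\sqrt N+1)/2 .$$
Choose $\beta$ and $\pi$ so that the two values of $q$ at $\lambda^*$ are $(l-1)\sqrt N/l^2$ and $1-1/l$, respectively. This is possible because $\log(\beta_1/\beta_2)$ sets the difference of the two logits and $\operatorname{logit}\pi$ shifts both. Then
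$$\Lambda(\lambda^*)=\zeta\mathbf 1+(l-1)(\sqrt N\,x+x')=\lambda^*.$$

As $l\to\infty$,
$$\frac\Sigma m\to\frac{2xx^\top}{\sqrt N(\sqrt N+1)},\qquad mF\to I-\tfrac12\mathbf 1\mathbf 1^\top,\qquad\Sigma F\to\frac{x\,(1,-1)}{\sqrt N+1}.$$
The last matrix has eigenvalues $0$ and $\sqrt N/(\sqrt N+1)$. Hence $\nabla^2\mathcal L(\lambda^*)\prec0$ for large $l$.

Take $S=\operatorname{diag}(1+\bar\delta,1-\bar\delta)$, up to a positive factor. The Jacobian has positive determinant, and its trace tends to
$$\frac{\sqrt N+\bar\delta N}{\sqrt N+1}-2>0 .$$
Both eigenvalues therefore have positive real part for large $l$. ∎

**Proof of Proposition 1.** Let the document have word counts $x_\nu$, and ignore words with $x_\nu=0$. Let $c_{k\nu}$ be the expected count of word $\nu$ assigned to topic $k$, and put $c_k=\sum_\nu c_{k\nu}$. Optimising the distribution of the topic proportions gives, up to an additive constant,
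$$\ell(w)=\max_{c\ge0,\ \sum_kc_{k\nu}=x_\nu}\big\{w^\top c-R(c)\big\},\qquad R(c)=\sum_{k,\nu}c_{k\nu}\log c_{k\nu}-\sum_k\log\Gamma(a_0+c_k).$$
By Cauchy–Schwarz and (4), the second derivative of $R$ in a direction $y$ satisfies
$$R''[y]\ge\sum_k\big(1-c_k\psi'(a_0+c_k)\big)\sum_\nu\frac{y_{k\nu}^2}{c_{k\nu}}\ge\frac1N\sum_{k,\nu}\frac{y_{k\nu}^2}{c_{k\nu}}.$$
The maximiser is therefore unique. It lies in the relative interior because $c\log c$ has slope $-\infty$ at zero, and it is smooth in $w$ by the implicit function theorem.

Thus $\nabla\ell=c$, with entries in $[0,L]$. Maximising over directions $y$ tangent to the constraint set,
$$z^\top\nabla^2\ell\,z=\max_y\{2z^\top y-R''[y]\}\le N\sum_{k,\nu}c_{k\nu}z_{k\nu}^2 .\qquad∎$$

**Proof of Theorem 3.**

*Step 1: uniqueness of the stationary point.* For fixed local counts $c$, the ELBO is maximised at $\lambda=\zeta+nc$. Up to a constant, its value there is
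$$\Psi(c)=A(\zeta+nc)-nR(c).$$
Every stationary point of $\mathcal L$ has the form $\zeta+nc$ with $c$ a critical point of $\Psi$. We show that $\Psi$ is strictly concave.

A tangent direction adds $y\in\mathbb R^2$ to the first topic and subtracts it from the second. Put
$$\sigma=y_1+y_2,\qquad\varrho=y_1-y_2,\qquad\chi_k=y_1c_{k2}-y_2c_{k1},\qquad\chi^2=\chi_1^2+\chi_2^2.$$
We use the identity
$$\frac{y_1^2}{a}+\frac{y_2^2}{b}-\frac{\sigma^2}{a+b}=\frac{(y_1b-y_2a)^2}{ab(a+b)}.$$
By (4),
$$R''\ge\sum_k\Big(\frac{\chi_k^2}{c_{k1}c_{k2}c_k}+\frac{\sigma^2}{c_k(2c_k+1)}\Big)\ge\frac{4\chi^2}{L^3}+\frac{2\sigma^2}{L^2}.\tag{13}$$
The second inequality uses $c_{k1}c_{k2}c_k\le L^3/4$, the convexity of $1/(c(2c+1))$, and $c_1+c_2=L$.

Likewise, since every entry of $\lambda=\zeta+nc$ is at least $\zeta\ge1$, the blocks $F_k$ of $F$ satisfy
$$\sum_ky^\top F_ky\le\sum_k\Big(\frac{(\zeta\varrho+n\chi_k)^2}{2\zeta^3}+\frac{\sigma^2+\varrho^2}{2\zeta^2}\Big)\le\frac{3\varrho^2}\zeta+\frac{n^2\chi^2}{\zeta^3}+\frac{\sigma^2}{\zeta^2}.$$
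From $\chi_1+\chi_2=L\varrho/2-\sqrt L\,\sigma$ we get $\varrho^2\le16\chi^2/L^2+8\sigma^2/L$. With $\zeta=16nL$, it follows that
$$n\sum_ky^\top F_ky\le(3+16^{-3})\frac{\chi^2}{L^3}+\Big(\frac32+16^{-2}\Big)\frac{\sigma^2}{L^2}.$$
This is strictly smaller than (13) when $y\neq0$, so $\Psi''<0$. By symmetry, the unique stationary point is $\lambda^*_{k\nu}=\zeta+nx_\nu/2$, and it is the global maximum.

*Step 2: instability.* Let $F_*$ be the common block of $F(\lambda^*)$. At this point $R''=2y^\top\Omega y$, where
$$\Omega=\operatorname{diag}(2/x_\nu)-\psi'(1+L/2)\mathbf 1\mathbf 1^\top .$$
To first order, perturbing the two topics by $(z,-z)$ therefore changes $\Lambda$ by $(\mathsf Jz,-\mathsf Jz)$, where $\mathsf J=n\Omega^{-1}F_*$. Step 1 gives $0\prec nF_*\prec\Omega$. Hence the eigenvalues of $\mathsf J$ lie in $(0,1)$.

We now estimate $\mathsf J_{11}$, with all error terms uniform in $n$. The Sherman–Morrison formula and the expansion $\psi'(1+m)=m^{-1}-\frac12m^{-2}+O(m^{-3})$ give
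$$\Omega^{-1}=\operatorname{diag}(x_\nu/2)+\big(\tfrac12+O(1/L)\big)xx^\top .$$
By (4), $n(F_*)_{11}=O(1/L)$ and
$$n(F_*x)_1=\frac{2n\zeta\sqrt L}{(\zeta+nx_1/2)(2\zeta+nL/2)}+O(1/L)=\frac{256}{4225\sqrt L}+O(1/L).$$
Consequently
$$\mathsf J_{11}=\frac{64}{4225}\sqrt L+O(1)>\frac{\sqrt L}{70}$$
for large $L$. The hypothesis also gives $\delta\ge70/\sqrt L$ for large $L$.

Up to a positive factor, the linearisation of (3) in the direction $(z,-z)$ is
$$\operatorname{diag}(1+\delta,1-\delta)\,(\mathsf J-I).$$
Its determinant is positive. Since $\mathsf J_{22}>-\mathsf J_{11}$, its trace is at least $2\delta\mathsf J_{11}-2>0$. Both eigenvalues thus have positive real part.

The plane $\lambda_{1\nu}+\lambda_{2\nu}=2\zeta+nx_\nu$, $\nu=1,2$, is invariant under (3). Its intersection with $\mathcal B$ is compact and forward invariant, and its only equilibrium is a source. The Poincaré–Bendixson theorem gives a periodic orbit.

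*Step 3: the flow avoids equal topics.* Let $z(\lambda)$ be half the difference of the two topic parameters. When $z=0$, symmetry and uniqueness of the local optimiser give $\Lambda(\lambda)=\lambda^*$. Along (3) we can therefore write $\dot z=\mathsf M(\lambda)z$, with $\mathsf M$ continuous on $\mathcal B$ and $\mathsf M(\lambda^*)$ equal to the linearisation of Step 2.

Solving a Lyapunov equation gives an inner-product norm $|\cdot|$, a neighbourhood $\mathcal N$ of $\lambda^*$ and constants $c_0,C_0>0$ such that, for $z\ne0$,
$$\tfrac d{dt}\log|z|\ge c_0\ \text{ on }\mathcal N,\qquad\tfrac d{dt}\log|z|\ge-C_0\ \text{ on }\mathcal B .$$

Orbits in $\mathcal B\cap\{z=0\}$ converge uniformly to $\lambda^*$. After some time $t_1$, they lie in a fixed compact subset of the interior of $\mathcal N$. Choose $t_0$ with $c_0(t_0-t_1)-C_0t_1\ge\log2$. By continuous dependence, there is $\epsilon_1>0$ such that every orbit starting in $\mathcal B$ with $|z|\le\epsilon_1$ lies in $\mathcal N$ throughout $[t_1,t_0+1]$. Along such an orbit, $|z|$ is at least twice its initial value throughout $[t_0,t_0+1]$.

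Put $\beta=e^{-C_0(t_0+1)}$ and $\epsilon_2=\min\{|z(v_0)|,\ \beta\epsilon_1/2\}$. Considering separately initial values below and above $\epsilon_1$, we see that every orbit starting in $\mathcal B$ with $|z|\ge\epsilon_2$ satisfies
$$|z|\ge\beta\epsilon_2\ \text{ on }[0,t_0+1],\qquad|z|\ge2\epsilon_2\ \text{ on }[t_0,t_0+1].\tag{14}$$

*Step 4: the algorithm.* Lemma 3 does not use (2). For small $\varepsilon$ it gives
$$\bar v_{r+1}=\bar v_r+\gamma Sg(\bar v_r)+\gamma\xi_r+O(\gamma\varepsilon),$$
with the bounded martingale differences $\xi_r$ defined earlier.

Divide the run into windows of $\lceil t_0/\gamma\rceil$ steps. Within a window, compare $\bar v_r$ with the orbit of (3) started at the window's first iterate. By the discrete Gronwall inequality, their distance is at most
$$C\Big(\varepsilon+\max\Big\|\gamma\sum\xi_r\Big\|\Big),$$
where the maximum is over the partial sums in that window.

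Take $\varepsilon$ small. The maximal Azuma–Hoeffding inequality shows that the resulting error in $|z|$ is at most $\beta\epsilon_2/2$, except with probability $Ce^{-c/\gamma}$. There are at most $J$ windows. If none is exceptional, then (14) shows inductively that every window starts with $|z|\ge\epsilon_2$, and that $|z(\bar v_r)|\ge\beta\epsilon_2/2$ for all $r$.

By Step 1, $g$ has no zero on the compact set $\mathcal B\cap\{|z|\ge\beta\epsilon_2/2\}$. Its norm is therefore bounded below there, which completes the proof. ∎
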